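# MINIMIZING MOMENTS WITH PRESCRIBED SPREADS OR WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mycielski and Szeptycki showed that an even strictly convex function $F$ is determined, up to the change $\alpha F+\beta$, by the points minimizing $E(F(X-t))$ for two-valued $X$. We find exactly which sets of distances between the two values suffice. This is done among all functions when $F$ is differentiable, and among continuous functions for every such $F$ and for $|x|$. The criteria do not depend on $F$, and they yield sharp thresholds at 2 and at the golden ratio. For $F(x)=|x|^c$, $c>1$, we also find exactly which sets of probabilities suffice among all functions. Each has the cardinality of the continuum.

The mean minimizes the second moment, and this property singles out the function $x^2$. More generally, let $F$ be even and strictly convex, or let $F(x)=|x|$. Consider random variables $X$ taking two values $a\le b$ with probabilities $p$ and $q=1-p$, where $0\le p\le1$. Say that $f:\mathbb R\to\mathbb R$ *agrees with $F$ on $X$* if every $t$ minimizing $E(F(X-t))$ also minimizes $E(f(X-t))$. Settling a conjecture of Rubin, Mycielski and Szeptycki [10] proved that if $f$ agrees with $F$ on all such $X$, then $f=\alpha F+\beta$ with $\alpha\ge0$. They assumed no regularity of $f$.

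Up to translation, $X$ has two parameters, its *spread* $b-a$ and its *weight* $p$. In this note we ask how far either can be restricted.

Let $D\subset(0,\infty)$ be nonempty and put $L=\sup D\le\infty$. Call $f$ a *$D$-solution* if it agrees with $F$ on every $X$ with spread in $D$. Increasing a $D$-solution outside $[-L,L]$ gives another one. We therefore say that $D$ *determines* $F$ if every $D$-solution has the form $\alpha F+\beta$, $\alpha\ge0$, on $(-L,L)$. For unbounded $D$ this is the full conclusion of [10].

Let $D^*$ be the smallest set containing $D$ such that
$$d,d'\in D^*,\quad d<d'<2d\quad\Longrightarrow\quad 2d-d'\in D^*.$$
Thus we may reflect any element in a smaller one, provided the result is positive.

**Theorem 1.** (a) *Let $F$ be even, strictly convex and differentiable. Then $D$ determines $F$ if and only if $D^*$ meets the open interval $(x,2x)$ for every $0<x<L$.*

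(b) *Let $F$ be even and strictly convex, or let $F(x)=|x|$. Then $D$ determines $F$ among continuous functions if and only if $D^*$ meets the closed interval $[x,2x]$ for every $0<x<L$.*

**Remark 1.** The set $\{2^n:n\in\mathbb Z\}$ satisfies the second condition but not the first. For $F(x)=x^2$ it admits the solution $\lfloor x\rfloor(\lfloor x\rfloor+1)$. We give no criterion for discontinuous $f$ when $F$ has corners.

In the three corollaries below, $F$ is as in (a). The first two also hold in the setting of (b). Put $\gamma=(1+\sqrt5)/2$.

**Corollary 1.** *Let $0<d_1<d_2<\cdots$ tend to infinity, and suppose that no tail of this sequence lies in an arithmetic progression. If $d_{n+1}\le\gamma d_n$ for all large $n$, then $\{d_n\}$ determines $F$. The constant $\gamma$ cannot be increased: for every $0<\varepsilon<1$, the set $\{\gamma^n-\varepsilon:n\ge0\}$ fails to determine $F$.*

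**Corollary 2.** *For $\theta>1$, the set $\{1,\theta,\theta^2,\dots\}$ determines $F$ if and only if $\theta<2$.*

**Corollary 3.** *If a finite set $D$ determines $F$ on $(-L,L)$, then $\sum_{d\in D}d\ge2L$. In particular, at least three spreads are needed. Three spreads $d_1<d_2<d_3$ suffice if and only if $d_3\le d_1+d_2$ and $(d_3-d_2)/(d_2-d_1)$ is irrational.*

So a geometric sequence of spreads can replace all of them. Weights behave very differently, even in Rubin's case $F(x)=x^2$. Say that a nonempty set $W\subset(0,1)$ *determines* $F$ if $f=\alpha F+\beta$, $\alpha\ge0$, whenever $f$ agrees with $F$ on all $X$ for which $p$ or $q$ belongs to $W$.

**Theorem 2.** *Let $F(x)=|x|^c$, $c>1$. Then $W$ determines $F$ if and only if the numbers*
$$\Big(\frac p{1-p}\Big)^{1/(c-1)},\qquad p\in W,$$
*generate $\mathbb R$ as a field. In particular, fewer than continuum many weights never suffice.*

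For $c=2$ the condition says that $W$ itself generates $\mathbb R$. The counterexamples for Theorem 2 use the axiom of choice, while those for Theorem 1 are explicit.

**Remark 2.** Work on Gauss's maximum likelihood characterization [1, 4] reduces the size of the sample, under regularity assumptions. Barczy and Páles [2] show that two-valued samples determine generalized $\psi$-estimators. In these results the positions of the observations are unrestricted.

Our proof of Theorem 1 borrows from the combinatorics of words. The operation $2d-d'$ governs the lengths of palindromic prefixes in the work of Fischler [7], who proved that the golden ratio is extremal for their growth. The covering in Lemma 3 is a small-scale version of an idea of Monteil and Marcus [9]. The last assertion of Corollary 3 is a relative of the theorem of Fine and Wilf [6], and the inequality there comes from a standard counting argument, as in Levitt [8]. Uniqueness of the invariant measure for related systems of isometries, attached to the Rauzy gasket, is proved in [5].

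We start with some notation. For $X$ of spread $d$, the substitution $y=b-t$ turns the two expected values into
$$G(y)=qf(y)+pf(y-d),\qquad H(y)=qF(y)+pF(y-d).$$
All minimizers of $H$ lie in $[0,d]$. Let $\psi$ be the right derivative of $F$, so that $x\psi(x)>0$ for $x\neq0$.

Put $I=(-L,L)\setminus\{0\}$, and let $\tau_d:(0,d)\to(-d,0)$ be the translation $x\mapsto x-d$. A positive Borel measure $\mu$ on $I$, finite on compact subsets of $I$, will be called *invariant* if every $\tau_d$, $d\in D$, preserves it.

**Lemma 1.** *For every $e\in D^*$, the map $\tau_e$ is a restriction of a composition of maps $\tau_d^{\pm1}$, $d\in D$.*

**Proof.** Let $d<d'<2d$ and $e=2d-d'$. The maps $\tau_d$, $\tau_{d'}^{-1}$, $\tau_d$ carry $(0,e)$ successively onto $(-d,d-d')$, $(d'-d,d)$ and $(-e,0)$. The lemma follows by induction. ∎

The next lemma supplies the counterexamples.

**Lemma 2.** *Suppose that $D^*$ misses $(x_0,2x_0)$, where $0<x_0<L$. Then $D^*\cap[2x_0,\infty)$ is a finite or infinite sequence $e_0<e_1<\cdots$ with gaps at least $x_0$. Every finite measure $\sigma$ on $[x_0,e_0-x_0]$ extends to an invariant measure which is finite on bounded sets and vanishes on $(-x_0,x_0)$.*

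**Proof.** The set in question is nonempty because $x_0<L$. Suppose it contains $e$ and $e+\delta$ with $0<\delta<x_0$. Then $e-\delta,e-2\delta,\dots$ belong to $D^*$ as long as they are positive, and one of them lies in $(x_0,2x_0)$. This contradiction proves the first assertion. In particular, the intervals $(0,e_n)$ exhaust $(0,L)$.

We construct finite measures $\mu_n$ on $(0,e_n)$, each extending the previous one, such that
$$\mu_n(A+e_n-e)=\mu_n(A)\qquad\text{for } e\in D^*,\ e\le e_n,\ A\subset(0,e). \tag{1}$$
Let $\mu_0$ be $\sigma$, extended by zero. If $e<e_0$, then $e\le x_0$ and both sides of (1) vanish.

Given $\mu_n$, put $g=e_{n+1}-e_n$. Let $\mu_{n+1}$ be $\mu_n$ on $(0,e_n)$, the translate of $\mu_n$ by $g$ on $(g,e_{n+1})$, and zero elsewhere. If these two intervals overlap, then $e=2e_n-e_{n+1}$ belongs to $D^*$, the overlap is $(0,e)+g$, and $g=e_n-e$. So the two definitions agree there by (1). For $e\in D^*$, $e\le e_n$ and $A\subset(0,e)$ we have
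$$\mu_{n+1}(A+e_{n+1}-e)=\mu_n(A+e_n-e)=\mu_n(A)=\mu_{n+1}(A).$$
Thus (1) holds for $n+1$.

Finally, put $\mu(A)=\mu(A-e_n)=\mu_n(A)$ for $A\subset(0,e_n)$. By (1) this is consistent, and $\mu(A-e)=\mu(A)$ for $e\in D^*$ and $A\subset(0,e)$. Since $\mu_0$ vanishes on $(0,x_0)$ and on $(e_0-x_0,e_0)$, the measure $\mu$ vanishes on $(-x_0,x_0)$. ∎

In the opposite direction we have the following.

**Lemma 3.** *Suppose that $D^*$ meets $[x,2x]$ for every $0<x<L$. Let $M$ be continuous on $(-L,L)$, with $xM(x)\ge0$. If $M(x)-M(x-d)$ is constant on $(0,d)$ for each $d\in D$, then $M(x)=\alpha x$ for some $\alpha\ge0$.*

**Proof.** Note that $M(0)=0$. Let $B$ be the set of all real $d\in(0,L]$ for which $M(x)-M(x-d)$ is constant on $(0,d)$. It is closed in $(0,\infty)$, and it contains $D^*$ by Lemma 1. In particular it has arbitrarily small elements.

Fix $e\in B$ with $e<L$. On $[0,e]$ we have $M(x)=M(e)+M(x-e)$, whence
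$$0\le M(x)\le M(e)\qquad(0\le x\le e). \tag{2}$$
Call an interval $[s,s+e]\subset[0,L]$ a *copy* if $M(s+x)=M(s)+M(x)$ for $0\le x<e$. We claim that every interval $[0,R]$, $R<L$, is covered by finitely many copies.

Put $b_0=e$ and $b_{i+1}=\max(B\cap(0,2b_i])$. If $b_i<L$, then $B$ meets $[x,2x]$ for all $x$ slightly larger than $b_i$. Being closed, it meets $(b_i,2b_i]$, and so $b_{i+1}>b_i$. It follows that $b_i\to L$. Indeed, a smaller limit would lie in $B$ and would be at most $2b_i$ for some $i$, so it would be reached and then exceeded.

Let $g=b_{i+1}-b_i$. Since $b_i,b_{i+1}\in B$, we have $M(g+x)=M(g)+M(x)$ for $0\le x<b_i$. Hence translation by $g$ takes copies contained in $[0,b_i]$ to copies. Also $[0,b_{i+1}]=[0,b_i]\cup[g,g+b_i]$, because $g\le b_i$. By induction, each $[0,b_i]$ is a finite union of copies, which proves the claim.

Let $0=s_0<s_1<\dots<s_k$ be the left endpoints of copies covering $[0,R]$, with $s_{j+1}-s_j\le e$. By (2), $M(s_j)$ is nondecreasing in $j$, and $M(s_j)\le M\le M(s_j)+M(e)$ on the $j$-th copy. Therefore $M(y)\ge M(x)-M(e)$ for $0\le x<y\le R$. Letting $e\to0$ in $B$, we see that $M$ is nondecreasing on $[0,L)$.

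Every closed interval of length $2e$ in $[0,L)$ contains a copy, namely one covering its midpoint. Thus $\lfloor R/(2e)\rfloor M(e)\le M(R)$, and $M(e)/e$ has a finite limit $\alpha\ge0$ along some sequence $e\to0$ in $B$. Every interval of length $e$ in $[0,L)$ is covered by two copies, so $M(x+e)-M(x)\le2M(e)$. Hence $M$ is Lipschitz on $[0,L)$.

Let $x>0$ be a point of differentiability of $M$. For each $e$ in our sequence choose a copy $[s,s+e]$ containing $x$. Then
$$M'(x)=\lim\frac{M(s+e)-M(s)}e=\lim\frac{M(e)}e=\alpha .$$
So $M(x)=\alpha x$ on $[0,L)$. The hypothesis on $M$ carries this over to $(-L,0]$. ∎

Our last preparation connects solutions with measures.

**Lemma 4.** *Let $F$ be even and strictly convex, and let $f$ be a $D$-solution. Then $f$ is nondecreasing on $(0,L)$ and nonincreasing on $(-L,0)$. If $F$ is differentiable or $f$ is continuous, then $\mu=df/\psi$ is an invariant measure.*

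**Proof.** Fix $d\in D$. The function $\kappa(x)=-\psi(x)/\psi(x-d)$ is positive and strictly increasing on $(0,d)$. If $p/q=\kappa(x)$, the right derivative of $H$ vanishes at $x$. Then $x$ minimizes $H$, hence also $G$. This means that
$$f(y)-f(x)\ge\kappa(x)\big(f(x-d)-f(y-d)\big)\qquad(0<x<d,\ y\in\mathbb R). \tag{3}$$
Put $v(x)=-f(x-d)$. For $0<x<y<d$, using (3) also with $x$ and $y$ interchanged, we get
$$\kappa(x)\big(v(y)-v(x)\big)\le f(y)-f(x)\le\kappa(y)\big(v(y)-v(x)\big). \tag{4}$$
Since $\kappa(x)<\kappa(y)$, both $v$ and $f$ are nondecreasing on $(0,d)$. This gives the first assertion.

Under either additional hypothesis, $\kappa$ is continuous $dv$-almost everywhere. Sum (4) over partitions of a compact subinterval of $(0,d)$, using only points of continuity of $f$ and $v$, and let the mesh tend to zero. By dominated convergence $df=\kappa\,dv$ on $(0,d)$. Divided by $\psi$, this says that $\tau_d$ preserves $\mu$. ∎

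**Proof of Theorem 1.** There are three steps: necessity in both parts, sufficiency in (b), and sufficiency in (a).

*Step 1).* If the condition in (a) fails at $x_0$, apply Lemma 2 with $\sigma$ the unit mass at $x_0$. If the condition in (b) fails at $x_0$, then $e_0>2x_0$, and we take Lebesgue measure on $[x_0,e_0-x_0]$. In the latter case the construction gives a measure without atoms.

Extend the resulting $\mu$ by zero to $\mathbb R$. Define $f$ by $f(0)=0$ and
$$f(y)-f(x)=\int_{(x,y]}\psi\,d\mu\qquad(x<y).$$
In case (b), $f$ is continuous. In both cases $f$ vanishes near $0$ but not on all of $(0,L)$, so it is not of the form $\alpha F+\beta$ on $(-L,L)$.

To see that $f$ is a $D$-solution, fix $d\in D$ and $p$, and let $y^*$ minimize $H$. The signed measure $dG$ is nonpositive on $(-\infty,0]$ and nonnegative on $[d,\infty)$. On $(0,d)$, invariance gives
$$dG=\big(q\psi(y)+p\psi(y-d)\big)\,d\mu(y)=H'_+(y)\,d\mu(y).$$
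Hence $dG\le0$ on $(-\infty,y^*)$ and $dG\ge0$ on $(y^*,\infty)$.

It remains to check that $dG$ has no atom at $y^*$. This is clear in case (b). In case (a) we have $H'(y^*)=0$, which settles the matter if $0<y^*<d$. If $y^*=0$, the same equation forces $p=0$, and if $y^*=d$ it forces $q=0$. There is then no atom because $\mu(\{0\})=0$. So $y^*$ minimizes $G$.

*Step 2).* Assume the condition in (b), and let $f$ be a continuous $D$-solution. We may suppose that $f(0)=0$. Taking $p=0$ shows that $f\ge0$.

If $F(x)=|x|$, then taking $p=\frac12$ shows that $f(x)+f(x-d)$ is constant on $[0,d]$. Lemma 3, applied to $M(x)=f(x)\operatorname{sgn}x$, gives $f(x)=\alpha|x|$ on $(-L,L)$.

If $F$ is strictly convex, take $\mu$ from Lemma 4. Choose $e<e'<L$ in $D^*$. By Lemma 1,
$$\mu((0,e))=\mu((-e,0))=\mu((e'-e,e'))<\infty. \tag{5}$$
Since $\mu$ has no atoms, Lemma 3 applies to $M(x)=\int_0^xd\mu$. Thus $df=\alpha\psi\,dx$, and the conclusion follows.

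*Step 3).* Assume the condition in (a), let $f$ be any $D$-solution, and take $\mu$ from Lemma 4. By (5), $\mu$ is finite near $0$.

Suppose that $\mu$ has an atom. Among the atoms of the same mass there is one, $x$, of least absolute value. Choose $e\in D^*\cap(|x|,2|x|)$. By Lemma 1, $x-e\operatorname{sgn}x$ is an atom of the same mass. It is closer to $0$, a contradiction.

So $\mu$ has no atoms, and Lemma 3 gives $df=\alpha\psi\,dx$ as before. Being monotone on each side of $0$, the function $f$ equals $\alpha F+\beta_+$ on $(0,L)$ and $\alpha F+\beta_-$ on $(-L,0)$.

Our condition excludes $D=\{L\}$, so there is $d\in D$ with $d<L$, and $f$ is continuous at $\pm d$. In (3), take $y=0$ and let $x\downarrow0$ to obtain $f(0)\ge f(0+)$. Next take $y=d$, divide by $\kappa(x)$ and let $x\uparrow d$ to obtain $f(0)\ge f(0-)$. On the other hand, the case $p=0$ says that $f(0)=\min f$. Hence $f$ is continuous at $0$, and $f=\alpha F+\beta$ on $(-L,L)$. ∎

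The corollaries need two more lemmas. The first is a form of Euclid's algorithm.

**Lemma 5.** *Suppose that $D^*$ contains $d_1<d_2<d_3$ with $d_3\le d_1+d_2$ and $(d_3-d_2)/(d_2-d_1)$ irrational. Then $D^*$ meets $(x,2x)$ for every $0<x<d_3$.*

**Proof.** Since $d_3<2d_2$, the number $2d_2-d_3$ lies in $D^*$. Replace $d_3$ by it. The new triple has largest element $d_2$. The sum of the two smaller elements minus the largest is unchanged, and the gaps $u,v$ become $|u-v|$ and $\min(u,v)$. So the new triple satisfies the same hypotheses.

Repeating this, we obtain an infinite decreasing sequence in $D^*$ which starts at $d_3$ and in which each term exceeds half of its predecessor. If $D^*$ missed $(x,2x)$ for some $x<d_3$, this sequence would stay in $[2x,d_3]$. That contradicts the first assertion of Lemma 2. ∎

**Lemma 6.** *In Lemma 2, suppose that $D$ is unbounded, that $e_{n+1}\le e_n+e_{n-1}$ for all large $n$, and that $\limsup e_{n+1}/e_n<2$. Then a tail of $(e_n)$ lies in an arithmetic progression.*

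**Proof.** By Lemma 5 there is $N$ such that the gaps $e_{n+1}-e_n$, $n\ge N$, are rational multiples of one another. Also $2e_n-e_{n+1}\to\infty$. Hence there is $N'>N$ such that, for each $n\ge N'$,
$$e_{n+1}=2e_n-e_j\qquad\text{for some } N\le j<n .$$
Choose $g>0$ with $e_N,\dots,e_{N'}\in e_N+g\mathbb Z$. By induction all later terms lie in this progression. ∎

**Proof of Corollary 1.** Suppose that $D^*$ misses some interval $(x_0,2x_0)$. The sequence $(e_n)$ contains a tail of $(d_n)$, so $e_{n+1}\le\gamma e_n$ for large $n$. Consequently, for large $n$,
$$e_{n+1}\le e_n+e_n/\gamma\le e_n+e_{n-1}.$$
Lemma 6 now contradicts the hypothesis.

For the example, consider the positive numbers of the form $\gamma^n-\varepsilon$, $n\in\mathbb Z$. Since $\gamma^2>2$, only consecutive ones can have ratio less than 2. Moreover,
$$2(\gamma^n-\varepsilon)-(\gamma^{n+1}-\varepsilon)=\gamma^{n-2}-\varepsilon .$$
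So this set is closed under reflection. It has a least element, so it and its subsets fail both conditions of Theorem 1. The ratio of consecutive terms tends to $\gamma$. No tail lies in an arithmetic progression, since the ratio of consecutive gaps is irrational. ∎

**Proof of Corollary 2.** If $\theta\ge2$, then $D^*=D$ and both conditions fail.

Let $\theta<2$. If $2-\theta=\theta^{-k}$ for an integer $k$, then $k\ge1$, and downward induction shows that $D^*$ contains $\theta^n$ for all $n\in\mathbb Z$. Both conditions then hold.

Otherwise $D^*$ contains the two disjoint progressions $\theta^n$ and $(2-\theta)\theta^n$, $n\ge0$. If it missed some interval $(x_0,2x_0)$, we would have $e_{n+1}\le\theta e_{n-1}$ for large $n$. By Lemma 6, all the numbers $(\theta-1)\theta^n$ with $n$ large would be integer multiples of one number. This forces $\theta$ to be rational and then to be an integer, which is impossible. ∎

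**Proof of Corollary 3.** Let the finite set $D$ determine $F$. Form a graph on $I$ by joining $x$ to $x-d$ whenever $d\in D$ and $0<x<d$.

Every component accumulates at $0$. Indeed, suppose that the infimum $r$ of $|y|$ over a component is positive. Choose $e\in D^*\cap(r,2r)$, and $y$ in the component with $|y|<e$. By Lemma 1, $y-e\operatorname{sgn}y$ is in the same component, and its absolute value is at most $e-r<r$.

Fix $0<\varepsilon<L$. To each $x\in I$ with $|x|\ge\varepsilon$ assign the first edge of a shortest path from $x$ to $(-\varepsilon,\varepsilon)$, taking the least $d$ in case of a tie. No edge is assigned to both of its ends. Therefore the Borel set of points assigned an edge of length $d$ has Lebesgue measure at most $d$. This gives $2L-2\varepsilon\le\sum_{d\in D}d$, and the inequality follows.

For three spreads it reads $d_3\le d_1+d_2$. If the ratio of the gaps is rational, then $D^*$ lies in an arithmetic progression and has a least element. So both stated conditions are necessary. They are sufficient by Lemma 5. ∎

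We turn to the weights. Write $\Delta_hf(x)=f(x+h)-f(x)$.

**Proof of Theorem 2.** For $p\in W$ put $\rho=(p/q)^{1/(c-1)}$, and let $K$ be the field generated by these numbers. For the variable equal to $-x$ with probability $p$ and to $\rho x$ with probability $q$, the minimizer of $E(|X-t|^c)$ is $0$. Every variable under consideration is a translate of one of these. So the hypothesis on $f$ is that
$$p\,\Delta_hf(-x)+q\,\Delta_hf(\rho x)\ge0\qquad(x,h\in\mathbb R,\ p\in W). \tag{6}$$

Suppose that $K\ne\mathbb R$. As in Hamel's construction, choose a nonzero $K$-linear map $A:\mathbb R\to\mathbb R$ with $A(1)=0$, and put $f(x)=|A(x)|^c$. Since $A(\rho x)=\rho A(x)$, inequality (6) for $f$ at $(x,h)$ is inequality (6) for $F$ at $(A(x),A(h))$. But $f$ is nonconstant and $f(0)=f(1)$, so $f$ is not of the form $\alpha F+\beta$.

Now suppose that $K=\mathbb R$ and that $f$ satisfies (6). Taking $x=0$ gives $f\ge f(0)$. We show in turn that $f$ is midpoint convex, that it is continuous, and that it has the required form.

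*Step 1).* Add (6) at $(x,h)$ to (6) at $(x-h,-h)$. The terms with coefficient $p$ cancel, and we find that $\Delta_h\Delta_{(1+\rho)h}f\ge0$ everywhere. Condition (6) is unchanged when $(p,q,\rho)$ is replaced by $(q,p,1/\rho)$. Using the increment $\rho h$, we therefore also have $\Delta_{\rho h}\Delta_{(1+\rho)h}f\ge0$. For any function $g$,
$$\Delta_{(1+\rho)h}\,g(y)=\Delta_hg(y)+\Delta_{\rho h}g(y+h).$$
Hence $\Delta_{(1+\rho)h}^2f\ge0$ for all $h$. That is, $f$ is midpoint convex.

*Step 2).* Let $U$ be a finite-dimensional $\mathbb Q$-linear subspace of $\mathbb R$. We regard it as a dense subset of $\widehat U=\mathbb R\otimes_{\mathbb Q}U$, just as $\mathbb Q^n$ is dense in $\mathbb R^n$. A midpoint convex function on $\mathbb Q^n$ is convex over $\mathbb Q$, hence bounded on cubes, hence Lipschitz on cubes. So $f|_U$ extends to a convex function $f_U$ on $\widehat U$. For $h\in U$, let $\partial_h$ denote the distributional derivative on $\widehat U$ in the direction $h$.

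We claim that, for each of our numbers $\rho$,
$$\partial_{\rho h}\partial_kf_U=\partial_h\partial_{\rho k}f_U\qquad\text{whenever } h,k,\rho h,\rho k\in U. \tag{7}$$
Put $V=\rho^{-1}U$, so that $h,k\in U\cap V$. Multiplication by $\rho$ maps $V$ onto $U$ and extends to a linear isomorphism $T:\widehat V\to\widehat U$. By (6) and continuity,
$$p\big(f_V(-x+rh)-f_V(-x)\big)+q\big(f_U(Tx+rh)-f_U(Tx)\big)\ge0$$
for all $x\in\widehat V$ and all rational $r$. Convex functions are differentiable almost everywhere, so letting $r\to0$ from both sides gives
$$p\,(\partial_hf_V)(-x)+q\,(\partial_hf_U)(Tx)=0\qquad\text{for almost all } x\in\widehat V.$$
Differentiating in the direction $k$, we obtain the identity of distributions
$$q\,(\partial_{\rho k}\partial_hf_U)(Tx)=p\,(\partial_k\partial_hf_V)(-x).$$
The right side is symmetric in $h$ and $k$, which proves (7).

Let $K_0$ be the set of real $s$ with the following property: for all $h,k\in\mathbb R$, the identity $\partial_{sh}\partial_kf_U=\partial_h\partial_{sk}f_U$ holds for every $U$ containing a suitable finite set, which may depend on $s,h,k$. This set contains $1$ and is closed under subtraction. It is closed under multiplication, since the two factors can be moved one at a time. It is closed under inversion, as we see by replacing $h,k$ with $h/s,k/s$. So $K_0$ is a field, and by (7) it contains $K=\mathbb R$.

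Given $u,v>0$, put $s=\sqrt{u/v}$ and $w=\sqrt{uv}$. Then $u=sw$ and $w=sv$. For sufficiently large $U$, convexity gives
$$\partial_u\partial_vf_U=\partial_w^2f_U\ge0 .$$
Mollifying and integrating, we get $\Delta_u\Delta_vf(0)\ge0$. Hence
$$f(u+v)-f(u)\ge f(v)-f(0)\ge0 .$$
Thus $f$ is monotone on $(0,\infty)$. A midpoint convex function bounded above on an interval is continuous [3], so $f$ is convex.

*Step 3).* From (6) we now have $pf'(-x)+qf'(\rho x)=0$ almost everywhere, and the same holds for $F$. So $\omega=f'/F'$ satisfies $\omega(-x)=\omega(\rho x)$, and hence $\omega(\rho^2x)=\omega(x)$, almost everywhere.

Since $K=\mathbb R$, the set $W$ is uncountable, and the numbers $\rho^2$ generate a dense subgroup of $(0,\infty)$. A locally integrable function on $(0,\infty)$ that is invariant under a dense group of dilations is constant almost everywhere. The relation $\omega(-x)=\omega(\rho x)$ gives the same constant $\alpha$ on $(-\infty,0)$. Therefore $f=\alpha F+\beta$, and $\alpha\ge0$ by convexity.

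Finally, a set of cardinality less than the continuum generates a field of cardinality less than the continuum. This gives the last assertion. ∎

## References

[1] A. Azzalini and M. G. Genton, *On Gauss's characterization of the normal distribution*, Bernoulli 13 (2007), 169–174.

[2] M. Barczy and Zs. Páles, *Determining classes for generalized ψ-estimators*, arXiv:2402.10817.

[3] F. Bernstein and G. Doetsch, *Zur Theorie der konvexen Funktionen*, Math. Ann. 76 (1915), 514–526.

[4] M. Duerinckx, C. Ley and Y. Swan, *Maximum likelihood characterization of distributions*, Bernoulli 20 (2014), 775–802.

[5] I. Dynnikov, P. Hubert and A. Skripchenko, *Dynamical systems around the Rauzy gasket and their ergodic properties*, arXiv:2011.15043.

[6] N. J. Fine and H. S. Wilf, *Uniqueness theorems for periodic functions*, Proc. Amer. Math. Soc. 16 (1965), 109–114.

[7] S. Fischler, *Palindromic prefixes and episturmian words*, J. Combin. Theory Ser. A 113 (2006), 1281–1304.

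[8] G. Levitt, *On the cost of generating an equivalence relation*, Ergodic Theory Dynam. Systems 15 (1995), 1173–1181.

[9] T. Monteil and S. Marcus, *Quasiperiodic infinite words: multi-scale case and dynamical properties*, arXiv:math/0603354.

[10] J. Mycielski and P. Szeptycki, *Minimizing moments*, Real Anal. Exchange 29 (2003/2004), 131–138.
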